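\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\E{\operatorname{E}}
\def\bx{\boldsymbol{x}}
\def\bs{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\htau{\hat{\tau}}
\def\hm{\hat{m}}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Optimal Doubly Robust Estimation without Overlap\\ through Propensity Score Calibration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule

{\small
\begin{quotation}
\noindent
Doubly robust estimators of the average treatment effect are usually studied when the propensity score is bounded away from zero and one. We remove this assumption. For bounded outcomes, we determine the minimax error up to universal constants, for every distribution of the propensity score, every sample size, every confidence level and every pair of accuracies of the two working models. A bilinear modulus takes the place of the familiar product of the two model errors. Whenever the error allowed in the outcome model is at least of parametric size, the rate is attained by a sample empirical likelihood estimator that has a closed form and no trimming threshold. The modulus also gives a necessary and sufficient condition for normal inference at the optimal rate, under which an empirical likelihood ratio has a standard chi-squared limit. Finally, we separate two existing formulations of sample empirical likelihood. Using the propensity score as a calibration constraint is minimax when the outcome regression is unrestricted, provided that all units may carry mass. Using it as a weight can lose a power of the sample size.

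\medskip
\noindent
KEYWORDS \ Average treatment effect; calibration; double robustness; limited overlap; minimax rate; sample empirical likelihood.
\end{quotation}
}

\hrule

\section{Introduction}

An observational study is informative about a treatment effect only where comparable subjects are found in both treatment groups. Most of the theory for the average treatment effect (ATE) therefore assumes \emph{strict overlap}, meaning that the propensity score is bounded away from zero and one. The assumption fails even for a logistic model with one unbounded covariate. A few inverse probability weights can then dominate an estimator, and the root-$n$ rate may be out of reach (Khan and Tamer, 2010).

Under strict overlap, the error of the augmented inverse probability weighted (AIPW) estimator of Robins et al.\ (1994) is of the order of $n^{-1/2}$ plus the product of the errors of the propensity score and outcome models (Chernozhukov et al., 2018). This is optimal when only the sizes of the two errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Without strict overlap, the usual remedy is to trim or clip small scores (Crump et al., 2009; Ma and Wang, 2020). Dorn (2025) gave sufficient conditions for clipped AIPW inference, in terms of uniform convergence of the fitted models and the rate of the threshold. Minimax results without overlap are available for known assignment probabilities (Ma et al., 2022) and for outcome regressions in a reproducing kernel Hilbert space (Mou et al., 2023). These results do not say what replaces the product rule when both models are fitted by arbitrary methods, or whether the best accuracy can be reached without choosing a threshold.

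Empirical likelihood (EL) calibration needs no threshold (Qin and Zhang, 2007; Han and Wang, 2013). Its stability under extreme scores has been reported by Han (2014), Karampatziakis et al.\ (2020) and Liu and Fan (2023). Huang, Wu and Zeng (2024) developed two sample empirical likelihood (SEL) formulations for the ATE. The first calibrates the weighted mean of the propensity score, and the second uses the score to weight the other constraints. Their theory assumes strict overlap, under which the two formulations have the same rate.

This paper shows that calibrating the propensity score is enough to obtain optimal rates at every degree of overlap. We first prove that the first formulation, with a small change that also guarantees its existence, is minimax when nothing is assumed about the outcome regression. The second formulation does not have this property. We then impose the propensity score constraint separately on each dyadic range of the score. Our main result is a finite-sample doubly robust bound for the resulting estimator, together with a matching lower bound. The same analysis identifies exactly when normal inference at the optimal rate is possible.

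Section 2 describes the setting and the modulus that governs the rates. Sections 3 and 4 study SEL with a single propensity score constraint and with stratified constraints. Section 5 contains the lower bounds and comparisons with other estimators, and Section 6 gives some closing remarks. All proofs are in the Appendix.

\section{Causal Inference under Limited Overlap}

Let $(\bx_j,T_j,Y_{1j},Y_{0j})$, $j\in\bs=\{1,\dots,n\}$, be independent copies of $(\bx,T,Y_1,Y_0)$. We observe the covariates $\bx_j$, the binary treatment $T_j$ and the outcome $Y_j=T_jY_{1j}+(1-T_j)Y_{0j}$. Write $\bs_i=\{j:T_j=i\}$, $m_i(\bx)=\E(Y_i\mid\bx)$ and $\mu_i=\E(Y_i)$. The ATE is $\theta=\mu_1-\mu_0$. We make two assumptions throughout.
\begin{description}
\item[A1.] \emph{Ignorability.} $(Y_1,Y_0)\perp T\mid\bx$.
\item[A2.] \emph{Bounded outcomes.} $Y_1$ and $Y_0$ take values in $[0,1]$.
\end{description}
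The propensity score $\tau(\bx)=P(T=1\mid\bx)$ is arbitrary, and may even equal $0$ or $1$. The overlap at $\bx$ is $\kappa(\bx)=\min\{\tau(\bx),1-\tau(\bx)\}$.

We are given working functions $\htau$, $\hm_1$ and $\hm_0$ with values in $[0,1]$. They may be fitted by any method on independent data, and are treated as nonrandom. A subscript $j$ on a function denotes its value at $\bx_j$. Their errors are
\begin{align*}
\Delta&=\E\big\{(\sqrt{\tau}-\sqrt{\htau})^2+(\sqrt{1-\tau}-\sqrt{1-\htau})^2\big\},\\
\Gamma&=\E\big\{\tau(m_1-\hm_1)^2+(1-\tau)(m_0-\hm_0)^2\big\}.
\end{align*}
These are the errors that model fitting controls. The squared Hellinger distance $\Delta$ is at most the excess logarithmic loss of $\htau$, and $\Gamma$ is the excess squared error in predicting the observed outcome.

For a function $\pi$ with values in $[0,1]$ and $a,b\ge0$, define
\begin{equation}\label{modulus}
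\omega_\pi(a,b)=\sup\big\{\E(uv):\ 0\le u,v\le1,\ \E(\pi u^2)\le a,\ \E(\pi v^2)\le b\big\},
\end{equation}
where $u$ and $v$ range over measurable functions of $\bx$. Put $\omega_\pi(a)=\omega_\pi(a,1)$, and write $\omega$ for $\omega_\kappa$. One can think of $u$ as a relative error in the propensity score and of $v$ as an error in the outcome regression. Both are hard to detect where $\kappa$ is small. The function $\omega(a)$ is a modulus of continuity of the kind studied by Donoho and Liu (1991).

The modulus is symmetric and nondecreasing in $(a,b)$, and nonincreasing in $\pi$. Rescaling $u$, and taking $u$ and $v$ constant, give
\begin{equation}\label{scale}
\omega_\pi(ca,b)\le\sqrt c\,\omega_\pi(a,b)\quad(c\ge1),\qquad
\omega_\pi(a,b)\ge\sqrt{ab}\quad(a,b\le1).
\end{equation}
The Cauchy--Schwarz inequality gives $\omega(a)\le\{a\E(1/\kappa)\}^{1/2}$, and also $\omega(a,b)\le\sqrt{ab}/c_0$ if $\kappa\ge c_0$. Under strict overlap, $\omega(\Delta,\Gamma)$ is thus the usual product of errors. It behaves differently for polynomial tails. We write $A\asymp B$ when $A/B$ is bounded above and below by positive constants.

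\begin{lemma}\label{lem:poly}
Suppose that $P(\kappa\le t)\asymp t^\alpha$ for $0<t\le1$, where $\alpha>0$. Then, uniformly in $0<a\le b\le1$,
\[
\omega(a,b)\asymp
\begin{cases}
a^{\alpha/(1+\alpha)},&\alpha<1,\\
a^{1/2}\{1+\log(b/a)\}^{1/2},&\alpha=1,\\
a^{1/2}\,b^{(\alpha-1)/(2\alpha+2)},&\alpha>1.
\end{cases}
\]
\end{lemma}

We measure an estimation error $Z$ by $\|Z\|_\nu=(\E|Z|^\nu)^{1/\nu}$ for all $\nu\ge2$. The case $\nu=2$ is the root mean squared error. Since $P(|Z|>e\|Z\|_\nu)\le e^{-\nu}$, a bound for all $\nu$ covers all confidence levels with one estimator.

\section{SEL with a Single Constraint on Propensity Scores}

\subsection{The Completed SEL Estimator}

Let $V_1$ be a nonrandom linear space of functions of $\bx$ that contains $1$ and $\htau$ and has dimension at most $d$. The first formulation of Huang, Wu and Zeng (2024) uses the span of $1$, $\htau$ and $\hm_1$. Further working models may be added, as in Han and Wang (2013). We maximize $\sum_{j\in\bs_1}\log p_j$ over $p_1,\dots,p_n\ge0$ subject to
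\begin{equation}\label{cal}
\sum_{j\in\bs}p_jf(\bx_j)=\frac1n\sum_{j\in\bs}f(\bx_j)\qquad\text{for all }f\in V_1.
\end{equation}
For a maximizer $(\tilde p_j)$, let
\[
\tilde\mu_1=\sum_{j\in\bs_1}\tilde p_jY_j+\sum_{j\in\bs_0}\tilde p_j\hm_{1j}.
\]
Define $\tilde\mu_0$ by exchanging the groups, with a space $V_0$ of the same kind, and put $\tilde\theta=\tilde\mu_1-\tilde\mu_0$.

The only change from the original program is that control units may carry mass in (\ref{cal}), so we call $\tilde\theta$ the \emph{completed} SEL estimator. Such mass stands for a part of the sample that the treated units do not represent. The idea of allowing mass outside the observed sample comes from Grend\'ar and \v{S}pitalsk\'y (2017) and Karampatziakis et al.\ (2020). A maximizer always exists, because $p_j=1/n$ is feasible. When the original SEL weights exist, they have the form $1/\{nf(\bx_j)\}$ for some $f\in V_1$. If this $f$ is nonnegative at the control units, they also solve the completed program.

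\subsection{Finite-Sample Error of the Estimator}

\begin{theorem}\label{thm:single}
There is a universal constant $C$ such that, for all distributions satisfying A1 and A2, all working functions, all $n\ge1$ and all $\nu\ge2$,
\[
\|\tilde\theta-\theta\|_\nu\le C\,\omega\Big(\frac{d+\nu}{n}+\Delta\Big).
\]
\end{theorem}

No bound on $\tau/\htau$ is needed. If the spaces contain several candidate scores, the theorem applies with the smallest of their errors $\Delta$, since the estimator treats all candidates alike. Theorem \ref{thm:lower} below, with $b=1$, shows that the bound is minimax for fixed $d$ when the outcome regression is unrestricted.

\section{SEL with Stratified Constraints on Propensity Scores}

\subsection{A Doubly Robust SEL Estimator of the ATE}

Theorem \ref{thm:single} gains nothing from an accurate outcome model. To benefit from one, the weights must remain stable when $\htau$ is poor, and EL weights under misspecification can concentrate on a few observations (Schennach, 2007). We prevent this by making the propensity score constraint local and by limiting how far it can raise a weight.

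Let $A_k=\{\bx:2^{-k-1}<\htau(\bx)\le2^{-k}\}$ for $k=0,1,\dots$, and write $j\in A_k$ for $\bx_j\in A_k$. Treated units with $\htau_j=0$ receive weight zero. Over the remaining treated units, we maximize $\sum\log p_j$ subject to
\[
\sum_{j\in A_k}T_jp_j\htau_j\le\frac1n\sum_{j\in A_k}\htau_j\quad(k=0,1,\dots),\qquad p_j\htau_j\le\frac2n.
\]
Let $G_k=\sum_{j\in A_k}\htau_j$ and $R_k=\sum_{j\in A_k}T_j$ be the predicted and observed numbers of treated units in $A_k$. The inequality of arithmetic and geometric means gives the solution
\begin{equation}\label{weights}
w_{1j}=n\hat p_j=\frac{q_k}{\htau_j},\qquad q_k=\min\Big(2,\frac{G_k}{R_k}\Big),\qquad j\in\bs_1,\ j\in A_k.
\end{equation}
The calibration in $A_k$ is exact unless fewer than half of the predicted number are treated. Define $w_{0j}$ for $j\in\bs_0$ in the same way from $1-\htau$ and $1-T_j$. With
\[
\psi_j=\hm_{1j}+T_jw_{1j}(Y_j-\hm_{1j})-\hm_{0j}-(1-T_j)w_{0j}(Y_j-\hm_{0j}),
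\]
the \emph{stratified} SEL estimator is $\hat\theta=n^{-1}\sum_{j\in\bs}\psi_j$.

Subclassification on the score goes back to Rosenbaum and Rubin (1984), and van der Laan et al.\ (2025) stabilize weights by isotonic recalibration. The geometric spacing of the strata is what matters here. Within a stratum the weights differ by at most a factor of two, and across strata the small-sample biases form a geometric series.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all distributions satisfying A1 and A2, all working functions, all $n\ge1$ and all $\nu\ge2$,
\[
\|\hat\theta-\theta\|_\nu\le C\Big\{\omega\Big(\frac{\nu}{n}\Big)+\omega(\Delta,\Gamma)\Big\}.
\]
\end{theorem}

The estimator does not use $\nu$, $\Delta$, $\Gamma$ or the distribution of $\kappa$. The modulus in the bound refers to the true overlap, so small values of $\htau$ matter only through $\Delta$. Since $\omega(\Delta,\Gamma)\le\omega\{\min(\Delta,\Gamma)\}$, the theorem is a finite-sample form of double robustness: if either error is at most $\nu/n$, the bound is of order $\omega(\nu/n)$ however poor the other model is.

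\subsection{EL Ratio Confidence Intervals}

Define the log EL ratio
\[
r(\vartheta)=\max\Big\{\sum_{j\in\bs}\log(np_j):\ p_j\ge0,\ \sum_{j\in\bs}p_j=1,\ \sum_{j\in\bs}p_j\psi_j=\vartheta\Big\},
\]
with $r(\vartheta)=-\infty$ if the constraints cannot be met. In the next theorem, the distribution and the working functions may change with $n$.

\begin{theorem}\label{thm:wilks}
Suppose that $\operatorname{Var}(Y_i\mid\bx)\ge c_1$ for $i=0,1$ and a constant $c_1>0$. Let $\Delta\le a_n$ and $\Gamma\le b_n$, where $a_n,b_n\ge1/n$ and
\begin{equation}\label{cond}
\omega(a_n,b_n)=o\{\omega(1/n)\}.
\end{equation}
Then $(\hat\theta-\theta)/\sigma_n\stackrel{d}{\to}N(0,1)$ for nonrandom $\sigma_n\asymp\omega(1/n)$, and $-2r(\theta)\stackrel{d}{\to}\chi^2_1$. If the distribution is fixed and $\E(1/\kappa)<\infty$, then $\hat\theta$ is asymptotically linear with the efficient influence function.
\end{theorem}

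The set $\{\vartheta:-2r(\vartheta)\le3.84\}$ is therefore an asymptotic 95\% confidence interval. It needs neither a scaling constant nor the bootstrap, and the rate $\sigma_n$ may be unknown and slower than $n^{-1/2}$. Under strict overlap, (\ref{cond}) reduces to the usual condition $\sqrt{a_nb_n}=o(n^{-1/2})$.

\section{Optimality and Comparisons}

\subsection{Minimax Rates}

Fix an atomless covariate distribution $F$, any working score $\htau$, and working regressions with values in $[1/4,3/4]$. Put $\hat\kappa=\min(\htau,1-\htau)$ and $\hat\omega=\omega_{\hat\kappa}$. Let $\mathcal P(a,b)$ consist of the distributions satisfying A1 that have covariate distribution $F$, binary outcomes with $1/8\le m_i\le7/8$, and
\[
\hat\kappa/2\le\kappa\le2\hat\kappa,\qquad\Delta\le a,\qquad\Gamma\le b.
\]
The first restriction fixes the degree of overlap, which can be arbitrary. By (\ref{scale}), $\hat\omega/2\le\omega\le2\hat\omega$ on this class.

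\begin{theorem}\label{thm:lower}
(a) For all $n\ge1$, $\nu\ge2$ and $a,b\in[0,1]$,
\[
\inf_{\check\theta}\sup_{P\in\mathcal P(a,b)}\|\check\theta-\theta\|_\nu\asymp
\hat\omega\Big\{\min\Big(\frac\nu n,b\Big)\Big\}+\hat\omega(a,b)
\]
with universal constants, where the infimum is over all estimators. Moreover, every estimator has, under some $P\in\mathcal P(a,b)$, an error of at least a universal multiple of the right-hand side with probability at least $e^{-\nu}$. The estimator $\hat\theta$ attains the rate whenever $b\ge\nu/n$.

(b) Let $a_n,b_n\in[1/n,1]$. There are an estimator $\check\theta$ and scales $\sigma_n(P)=O\{\hat\omega(1/n)\}$ with $(\check\theta-\theta)/\sigma_n(P)\stackrel{d}{\to}N(0,1)$, both uniformly over $\mathcal P(a_n,b_n)$, if and only if $\hat\omega(a_n,b_n)=o\{\hat\omega(1/n)\}$.
\end{theorem}

When $b<\nu/n$, the outcome regression is known more precisely than a single parameter could be estimated from the sample. The rate is then attained by $\int(\hm_1-\hm_0)\,dF$.

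Lemma \ref{lem:poly} shows a change of behaviour at $\alpha=1$. Suppose first that $\alpha>1$ and that $\sqrt\Delta$ and $\sqrt\Gamma$ have the same rate. Root-$n$ normal inference is possible exactly when this rate is
\[
o\big(n^{-(1+\alpha)/(4\alpha)}\big).
\]
The usual requirement $o(n^{-1/4})$ is thus insufficient for every finite $\alpha$, although the efficiency bound is finite. The simulation design of Huang, Wu and Zeng (2024) has a standard exponential term with coefficient $-0.5$ in the logit. It has $\alpha=2$, and the requirement is $o(n^{-3/8})$.

For $\alpha<1$ we have $\omega(a,b)\asymp\omega\{\min(a,b)\}$. In this range the two errors do not multiply at all. An estimator can match the better of the two models, but no estimator can gain more than a constant factor from the other.

\subsection{Weighted Constraints and Clipping}

With a constant outcome model, the second formulation of Huang, Wu and Zeng (2024) gives the H\'ajek estimator $\sum_{j\in\bs_1}\htau_j^{-1}Y_j/\sum_{j\in\bs_1}\htau_j^{-1}$ of $\mu_1$. The next result shows that it is not minimax, and that no fixed clipping threshold can replace calibration.

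\begin{theorem}\label{thm:fail}
Let $0<\alpha<1$ and $P(x\le t)=(2t)^\alpha$ for $0<t\le1/2$. Take $\htau(x)=x$, $\hm_1=\hm_0=1/2$ and $Y_0=1/2$. There are $c,\epsilon>0$, depending only on $\alpha$, such that the following hold for all large $n$.

(a) If $\tau=\htau$ and $Y_1$ is Bernoulli$(1/2)$ independently of $x$, the H\'ajek estimator has mean squared error at least $cn^{-\alpha}$.

(b) For any nonrandom $c_n\ge0$, consider the AIPW estimator of $\mu_1$ with $\htau$ replaced by $\max(\htau,c_n)$. Under some choice of $\tau$ and $Y_1$, its absolute bias exceeds $n^\epsilon\,\omega(1/n+\Delta)$.
\end{theorem}

By comparison, $\tilde\theta$ and $\hat\theta$ have mean squared error $O(n^{-2\alpha/(1+\alpha)})$ in (a) and root mean squared error $O\{\omega(1/n+\Delta)\}$ in (b). Both gaps are powers of $n$.

\section{Conclusions and Additional Remarks}

The modulus (\ref{modulus}) determines both the best accuracy and the limits of normal inference for doubly robust estimation without overlap. One calibration constraint on the propensity score gives the optimal rate when the outcome regression is unrestricted. One constraint per dyadic stratum gives the optimal doubly robust rate.

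The working functions must be independent of the sample on which the weights are computed. Cross-fitting is covered by applying Theorems \ref{thm:single} and \ref{thm:main} to each fold, conditionally on the others, and averaging. Models fitted and calibrated on the same observations are not covered. We have not optimized the constants or the dependence on $d$. The estimator $\hat\theta$ can leave $[-1,1]$, but projecting it onto this interval only reduces its error. Finally, the lower bounds assume that only $\Delta$ and $\Gamma$ are controlled. Smoothness or uniform accuracy of the outcome model allows extrapolation and can lead to better rates.

\section{Appendix}

\subsection{Conventions and a Preliminary Lemma}

We write $A\lesssim B$ for $A\le CB$, and $c$ for a small positive constant. Constants are universal, except that they may depend on the tail constants in Lemma \ref{lem:poly} and Theorem \ref{thm:fail} and on $c_1$ in Theorem \ref{thm:wilks}. We set $T_j/\tau_j=0$ when $T_j=0$. For independent $X_j$ with $|X_j|\le M$, Bernstein's inequality gives
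\begin{equation}\label{bern}
\Big\|\sum(X_j-\E X_j)\Big\|_\nu\lesssim\Big(\nu\sum\E X_j^2\Big)^{1/2}+\nu M,\qquad
\Big\|\sum|X_j|\Big\|_\nu\lesssim\sum\E|X_j|+\nu M.
\end{equation}
Both $\omega_\tau$ and $\omega_{1-\tau}$ are at most $\omega$. It is therefore enough to prove the error bounds for the treatment group, with $\omega_\tau$ in place of $\omega$.

\begin{lemma}\label{lem:split}
Let $\pi$ and $z$ take values in $[0,1]$, let $a>0$, and put
$\Omega=\sup\{\E(uz):0\le u\le1,\ \E(\pi u^2)\le a\}$.

(i) There is a set $L$, either empty or of the form $\{\pi>hz\}$, such that
\[
\E(z\one_{L^c})\le\Omega,\qquad a\E(z^2\pi^{-1}\one_L)\le\Omega^2.
\]

(ii) If $z=1$ and $\Omega<1$, we may take $L=\{\pi>h\}$, where $0<h<1$, $a/h\le\Omega$ and $\E\{\pi/(\pi\vee h)^2\}=a/h^2$.

(iii) For every $h>0$, $\min\{P(\pi\le h),a/h\}\le\omega_\pi(a,a)$.
\end{lemma}

\begin{proof}
If $\E(\pi\one_{z>0})\le a$, then $\Omega=\E z$ and we take $L$ empty. Otherwise, by continuity, there is $h\in(0,\infty)$ such that $u=\min(1,hz/\pi)$ satisfies $\E(\pi u^2)=a$, where $u=1$ on $\{\pi=0\}$. Let $L=\{\pi>hz\}$. Since $u=1$ on $L^c$, we have $\E(z\one_{L^c})\le\Omega$. Since $\pi u\le hz$, we have $a\le h\Omega$. On $L$, $\pi u^2=h^2z^2/\pi$, so $a\E(z^2\pi^{-1}\one_L)\le a^2/h^2\le\Omega^2$. This proves (i). In (ii) the second case applies, $h\ge1$ would give $u=1$ and $\Omega=1$, and $\pi u^2=h^2\pi/(\pi\vee h)^2$. For (iii), take $u=v=\lambda\one_{\pi\le h}$ with $\lambda^2=\min[1,a/\{hP(\pi\le h)\}]$.
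\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

Put $h_a=a^{1/(1+\alpha)}$ and $h_b=b^{1/(1+\alpha)}$. Integration by parts gives
\[
J:=\E\Big(\frac{\one_{\kappa\le h_b}}{\kappa\vee h_a}\Big)=\frac{P(\kappa\le h_b)}{h_b}+\int_{h_a}^{h_b}\frac{P(\kappa\le t)}{t^2}\,dt.
\]
In the three cases, $J$ is of order $h_a^{\alpha-1}$, $1+\log(b/a)$ and $h_b^{\alpha-1}$. We must therefore show that $\omega(a,b)\asymp\sqrt{aJ}$. In all cases $J\gtrsim h_a^{\alpha-1}+h_b^{\alpha-1}$.

For admissible $u$ and $v$, split the expectation at $\kappa=h_a$ and $\kappa=h_b$. The Cauchy--Schwarz inequality on the two upper parts gives
\[
\E(uv)\le P(\kappa\le h_a)+\sqrt{aJ}+\sqrt{ab}/h_b\lesssim\sqrt{aJ}.
\]
Conversely, take $v=c\one_{\kappa\le h_b}$ and $u=v\sqrt{a/J}/(\kappa\vee h_a)$. We have $\sqrt{a/J}\lesssim h_a$, $\E(\kappa u^2)\le c^2a$ and $\E(\kappa v^2)\lesssim c^2b$. The pair is thus admissible for small $c$, and $\E(uv)=c^2\sqrt{aJ}$. \qed

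\subsection{Proof of Theorem \ref{thm:single}}

\noindent\emph{(1) A likelihood ratio bound.}
We need only a crude bound, which we prove by a volume argument in the spirit of Blum and Kalai (1999) and Compton et al.\ (2026). Ming et al.\ (2026) give a sharp bound for a related one-parameter statistic.

Condition on the covariates. Let $K$ be the cone of nonnegative vectors in the span of $\tau=(\tau_j)_{j\in\bs}$ and the vectors $(f(\bx_j))_{j\in\bs}$, $f\in V_1$. This span has dimension $k\le d+1$, and $K$ has interior points in it because $1\in V_1$. For $f\in K$, define
\[
\mathcal L(f)=\prod_{j\in\bs_1}\frac{f_j}{\tau_j}\,\exp\Big\{-\sum_{j\in\bs}(f_j-\tau_j)\Big\},\qquad
H(f)=\sum_{j\in\bs}(\sqrt{f_j}-\sqrt{\tau_j})^2.
\]
Put $\Lambda=\sup_K\log\mathcal L\ge0$ and $f'=(f+\tau)/2$. Independence and $1+t\le e^t$ give
\[
\E\mathcal L(f)^{1/2}\le e^{-H(f)/2},\qquad
\E\mathcal L(f')^{-1}\le\exp\sum_{j:f_j+\tau_j>0}\frac{(f_j-\tau_j)^2}{2(f_j+\tau_j)}\le e^{H(f)}.
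\]
Let $I=\int_K\mathcal L(f)^{1/2}df$, $J=\int_K\mathcal L(f')^{1/4}df$ and $Z=\int_Ke^{-H(f)/4}df\in(0,\infty)$. For any $f_0\in K$, the map $f\mapsto(f_0+f')/2$ sends $K$ into itself with Jacobian $4^{-k}$. As $\mathcal L$ is log-concave, $I\ge4^{-k}\mathcal L(f_0)^{1/4}J$. Hence $e^{\Lambda/4}\le4^kI/J$.

We have $\E I\le Z$. Jensen's inequality for the probability measure $\Pi(df)=e^{-H(f)/4}df/Z$ gives
\[
\E(Z/J)\le\int\E\{\mathcal L(f')^{-1/4}\}\,e^{-H(f)/4}\,\Pi(df)\le1.
\]
By the Cauchy--Schwarz inequality, $\E e^{\Lambda/8}\le2^{d+1}$. This holds unconditionally as well, so $\|\Lambda\|_\nu\lesssim d+\nu$.

\medskip\noindent\emph{(2) The weights are rarely too small.}
This step uses the Hellinger robustness of maximum likelihood on a convex model, a phenomenon discussed by Baraud and Birg\'e (2018). Put $w_j=n\tilde p_j$, $z_j=\tau_jw_j$, $D=\sum_{j\in\bs_1}(1-z_j)_+^2$ and $a=(d+\nu)/n+\Delta$. We show that
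\begin{equation}\label{D}
\|D\|_\nu\lesssim na.
\end{equation}
The Karush--Kuhn--Tucker conditions provide $\hat f\in V_1$ with $\hat f_j\ge0$ and $w_j\hat f_j=T_j$ for all $j\in\bs$. Applying (\ref{cal}) to $\hat f$ and to $\htau$ gives $\sum\hat f_j=\sum T_j$ and $\sum T_jw_j\htau_j\le\sum\htau_j$. Let $\rho=\min(\htau/\tau,2)$, with $\rho=1$ where $\tau=0$. Then $\htau=\rho\tau+(\htau-2\tau)_+$, and
\begin{align*}
-\sum(\hat f_j-\tau_j)&\ge\sum T_j(\rho_jz_j-1)-\sum(\htau_j-\tau_j)\\
&=\sum T_j\rho_j(z_j-1)+\sum(T_j-\tau_j)(\rho_j-1)-\sum(\htau_j-2\tau_j)_+.
\end{align*}
Since $\Lambda\ge\log\mathcal L\{(\hat f+\tau)/2\}$, it follows that
\begin{equation}\label{basic}
\Lambda\ge\sum_{j\in\bs_1}\Phi(z_j,\rho_j)+\frac12\sum(T_j-\tau_j)(\rho_j-1)-\frac12\sum(\htau_j-2\tau_j)_+,
\end{equation}
where $\Phi(z,\rho)=\log\{(1+1/z)/2\}+\rho(z-1)/2$.

We claim that $\Phi(z,\rho)\ge(1-z)_+^2/32-16(\rho-1)^2$. The function $\Phi(\cdot,1)$ and its derivative vanish at $1$, and its second derivative is at least $5/36$ on $(0,2]$. Together with $|(\rho-1)(z-1)|/2\le(z-1)^2/32+2(\rho-1)^2$, this proves the claim for $z\le2$. If $z>2$ and $\rho\ge3/4$, then $\Phi(z,\rho)\ge\Phi(2,3/4)>0$. If $z>2$ and $\rho<3/4$, then $\Phi(z,\rho)\ge-\log2\ge-16(\rho-1)^2$.

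Finally, $\tau(\rho-1)^2\le6(\sqrt{\htau}-\sqrt\tau)^2$ and $(\htau-2\tau)_+\le2(\sqrt{\htau}-\sqrt\tau)^2$. By (\ref{bern}), the last two sums in (\ref{basic}) and the sum $\sum T_j(\rho_j-1)^2$ have $\nu$-norms $\lesssim n\Delta+\nu$. This proves (\ref{D}).

\medskip\noindent\emph{(3) Comparison with clipping at the best threshold.}
We may assume $\omega_\tau(a)<1$, since $|\tilde\mu_1-\mu_1|\le1$. Take $h$ from Lemma \ref{lem:split}(ii) with $\pi=\tau$. For $j\in\bs_1$ we have $w_j\ge\{1-(1-z_j)_+\}/(\tau_j\vee h)$. Therefore
\[
n\tilde\mu_1\ge\sum T_jw_jY_j\ge\sum\frac{T_jY_j}{\tau_j\vee h}-\Big\{D\sum\frac{T_j}{(\tau_j\vee h)^2}\Big\}^{1/2}.
\]
The first sum on the right has mean at least $n\mu_1-nP(\tau\le h)\ge n\mu_1-n\omega_\tau(a)$. By (\ref{bern}) and $\nu\le na$, its deviation from the mean has $\nu$-norm $\lesssim na/h$. Similarly $\|\sum T_j(\tau_j\vee h)^{-2}\|_\nu\lesssim na/h^2$, so by (\ref{D}) the last term has $\nu$-norm $\lesssim na/h$. As $a/h\le\omega_\tau(a)$, we obtain $\|(\mu_1-\tilde\mu_1)_+\|_\nu\lesssim\omega_\tau(a)$.

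The masses $\tilde p_j$ sum to one, so $n(1-\tilde\mu_1)\ge\sum T_jw_j(1-Y_j)$. The same argument with $1-Y_j$ bounds $(\tilde\mu_1-\mu_1)_+$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\emph{(1) Notation.}
Write $w_j=w_{1j}$, $\eta=m_1-\hm_1$ and $\varepsilon_j=Y_{1j}-m_{1j}$. The treatment part $\hat\mu_1$ of $\hat\theta$ satisfies
\begin{equation}\label{decomp}
n(\hat\mu_1-\mu_1)=\sum(m_{1j}-\mu_1)+\sum T_jw_j\varepsilon_j+B,\qquad B=\sum(T_jw_j-1)\eta_j.
\end{equation}
Add $\{\htau=0\}$ as one more stratum, and discard strata of probability zero. Let $B_k$ be the part of $B$ from $A_k$, let $P_k=P(A_k)$, and let $\E_k$ denote expectation given $\bx\in A_k$. Put
\[
t_k=\E_k\tau,\qquad\gamma_k=\E_k\htau,\qquad\delta_k=\E_k(\sqrt\tau-\sqrt{\htau})^2,\qquad v_k^2=\E_k(\tau\eta^2)/t_k,
\]
with $v_k=0$ if $t_k=0$. Let $\bar\tau$ and $v$ be the functions equal to $t_k$ and $v_k$ on $A_k$. Then $0\le v\le1$ and $\E(\tau v^2)\le\Gamma$.

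Let $N_k$ be the number of units in $A_k$, and let $\cN$ be the $\sigma$-field generated by the stratum labels of all units. Given $\cN$, the strata are independent and $R_k$ is binomial$(N_k,t_k)$. From (\ref{weights}),
\begin{equation}\label{wbound}
0\le w_j\le2N_k/R_k\qquad(j\in\bs_1,\ j\in A_k).
\end{equation}
In particular $|\hat\mu_1-\mu_1|\le3$. We may thus assume $\omega_\tau(\nu/n)<1$, which implies $\nu<n$.

We shall apply Lemma \ref{lem:split} with $\pi=\bar\tau$ and with $z$ constant on strata. Then $L$ is a union of strata, and
\begin{equation}\label{avg}
\Omega\le\omega_\tau\{a,\E(\tau z^2)\}.
\end{equation}
Indeed, replacing $u$ by its stratum averages $\bar u$ preserves $\E(uz)$, while $\E(\tau\bar u^2)=\E(\bar\tau\bar u^2)\le\E(\bar\tau u^2)$.

\medskip\noindent\emph{(2) Sums over strata.}
Take $h$ from Lemma \ref{lem:split}(ii) with $\pi=\bar\tau$ and $a=\nu/n$, and put
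\[
Q=\sum_{k:t_k\le h}N_k+\Big(\nu\sum_{k:t_k>h}\frac{N_k}{t_k}\Big)^{1/2}+\frac1h.
\]
The two sums equal $\sum_j\one_{\bar\tau_j\le h}$ and $\sum_j\bar\tau_j^{-1}\one_{\bar\tau_j>h}$. By (\ref{bern}), Lemma \ref{lem:split} and (\ref{avg}),
\[
\|Q\|_\nu\lesssim n\Omega+\nu/h\lesssim n\omega_\tau(\nu/n).
\]
Call a family $(W_k)$ \emph{regular} if $W_k$ is a function of the data in $A_k$, $|W_k|\lesssim N_k$, and
\[
P(|W_k|>s\mid\cN)\le2\exp(-ct_ks^2/N_k)\qquad(s>0,\ N_k\ge1).
\]
For such a family, use the deterministic bound when $t_k\le h$. When $t_k>h$, use the moment bound for sums of independent sub-Gaussian variables, conditionally on $\cN$. For a sum over any nonrandom set of strata, this gives
\begin{equation}\label{regular}
\Big\|\sum_k\{W_k-\E(W_k\mid\cN)\}\Big\|_\nu\lesssim\|Q\|_\nu\lesssim n\omega_\tau(\nu/n).
\end{equation}

Suppose that $|W_k|\lesssim N_k$ and $P(|W_k|>s\mid\cN,R_k)\le2\exp(-cR_ks^2/N_k^2)$. Then the tail condition for regularity holds, because $\E(e^{-\lambda R_k}\mid\cN)\le\exp\{-N_kt_k(1-e^{-\lambda})\}$ and only $s\lesssim N_k$ matters. Hoeffding's inequality thus shows that the following two families are regular. Both have conditional mean zero.

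The first is $\sum_{j\in A_k}T_jw_j\varepsilon_j$. Here we condition on all covariates and treatments, and use (\ref{wbound}). The second is
\[
W_k(f)=N_k(\bar f_k-f_k^*),
\]
for a function $f$ with $|f|\le2$. Here $\bar f_k$ is the average of $f$ over the treated units in $A_k$, and $f_k^*=\E_k(\tau f)/t_k$. We set $\bar f_k=f_k^*$ if $R_k=0$, and $f_k^*=0$ if $t_k=0$. Given $\cN$ and the treatments, $\bar f_k$ is an average of $R_k$ independent variables with mean $f_k^*$.

Since $\sqrt{n\nu}\le n\omega_\tau(\nu/n)$ by (\ref{scale}), the first two terms of (\ref{decomp}) have $\nu$-norms $\lesssim n\omega_\tau(\nu/n)$. It remains to bound $B$. Call a stratum \emph{good} if $t_k>0$ and $\delta_k\le t_k/16$, and \emph{bad} otherwise. This classification is nonrandom.

\medskip\noindent\emph{(3) Bad strata.}
Their union has $\E(\tau\one_{\rm bad})\le16\Delta$. By (\ref{wbound}) and $|\eta|_k^*\le v_k$,
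\begin{equation}\label{bad}
\Big|\sum_{\rm bad}B_k\Big|\le2\sum_{\rm bad}W_k(|\eta|)+\sum_{j\in\bs}\beta_1(\bx_j),\qquad\beta_1=(2v+|\eta|)\one_{\rm bad}.
\end{equation}
Definition (\ref{modulus}) with $u=\one_{\rm bad}$ gives $\E\beta_1\le3\omega_\tau(16\Delta,\Gamma)\le12\omega_\tau(\Delta,\Gamma)$. By (\ref{bern}) and (\ref{regular}), the right-hand side of (\ref{bad}) has $\nu$-norm $\lesssim n\{\omega_\tau(\nu/n)+\omega_\tau(\Delta,\Gamma)\}$.

\medskip\noindent\emph{(4) Fluctuations in good strata.}
Minkowski's inequality gives $|\sqrt{t_k}-\sqrt{\gamma_k}|\le\sqrt{\delta_k}$. In a good stratum, therefore,
\begin{equation}\label{geom}
\rho_k:=\gamma_k/t_k\in[9/16,25/16],\qquad t_k\asymp2^{-k},\qquad t_k(\rho_k-1)^2\lesssim\delta_k.
\end{equation}
Let $f=\gamma_k\eta/\htau$ on each good $A_k$, so that $|f|\le2|\eta|$. With $M_k=\min(2R_k,G_k)/\gamma_k$, formula (\ref{weights}) gives $\sum_{j\in A_k}T_jw_j\eta_j=M_k\bar f_k$. Hence
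\begin{equation}\label{good}
\sum_{\rm good}B_k=\sum_{\rm good}W_k(f)+\sum_{\rm good}(M_k-N_k)\bar f_k+\sum_{j\in\bs}\beta_2(\bx_j),
\end{equation}
where $\beta_2=f_k^*-\eta$ on each good $A_k$ and $\beta_2=0$ elsewhere. The first sum is bounded by (\ref{regular}).

For the second sum, $|\bar f_k|\le2$ and $|M_k-N_k|\le U_k+U_k'$, where
\[
U_k=|G_k/\gamma_k-N_k|,\qquad U_k'=2N_k\one_{2R_k<G_k}.
\]
Given $\cN$, $G_k/\gamma_k$ is a sum of $N_k$ independent variables in $[1/2,2]$ with mean one. So $(U_k)$ is regular and $\E(U_k^2\mid\cN)\le N_k$. On $A_k$, the variable $2T-\htau$ is bounded, has mean at least $7t_k/16$ and has second moment $\lesssim t_k$. Bernstein's inequality gives $P(2R_k<G_k\mid\cN)\le e^{-cN_kt_k}$. So $(U_k')$ is regular and $\E(U_k'\mid\cN)\lesssim\min(N_k,1/t_k)$.

By (\ref{geom}), $\sum_{\rm good}t_k\lesssim1$, and the sum of $1/t_k$ over good strata with $t_k>h$ is $\lesssim1/h$. Use $\sqrt{N_k}\le N_k$ when $t_k\le h$ and the Cauchy--Schwarz inequality when $t_k>h$. This yields
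\[
\sum_{\rm good}\big\{\sqrt{N_k}+\min(N_k,1/t_k)\big\}\lesssim Q.
\]
With (\ref{regular}), the second sum in (\ref{good}) has $\nu$-norm $\lesssim n\omega_\tau(\nu/n)$. The third sum differs from $n\E\beta_2$ by $\lesssim\sqrt{n\nu}$ in $\nu$-norm.

\medskip\noindent\emph{(5) Bias in good strata.}
We have
\[
\E\beta_2=\sum_{\rm good}P_k\E_k\{(\rho_k\tau/\htau-1)\eta\}.
\]
On the part of a good stratum where $\tau\le4\htau$, put $u=|\rho_k\tau/\htau-1|/6$, and put $u=0$ elsewhere. Then $0\le u\le1$. On that part,
\[
6u\le4|\rho_k-1|+|\tau/\htau-1|,\qquad\tau(\tau/\htau-1)^2\le36(\sqrt\tau-\sqrt{\htau})^2.
\]
With (\ref{geom}), this gives $\E(\tau u^2)\lesssim\Delta$. The contribution of these parts to $|\E\beta_2|$ is at most $6\E(u|\eta|)\lesssim\omega_\tau(\Delta,\Gamma)$.

Where $\tau>4\htau$, we have
\begin{equation}\label{over}
0<\rho_k\tau/\htau-1\le2\tau/t_k,\qquad\tau\le4(\sqrt\tau-\sqrt{\htau})^2.
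\end{equation}
Let $u'$ equal $u_k'=(\delta_k/t_k)^{1/2}\le1$ on each good $A_k$ and zero elsewhere, so that $\E(\tau u'^2)\le\Delta$. By (\ref{over}) and the Cauchy--Schwarz inequality, the contribution of these parts is at most
\[
\sum_{\rm good}P_k\frac2{t_k}(4\delta_k)^{1/2}(t_kv_k^2)^{1/2}=4\E(u'v)\le4\omega_\tau(\Delta,\Gamma).
\]
Thus $|\E\beta_2|\lesssim\omega_\tau(\Delta,\Gamma)$, which completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:wilks}}

We keep the notation of the preceding proof. Put $s_n=n\omega(1/n)\ge\sqrt n$ and $\zeta_n=n\omega(a_n,b_n)=o(s_n)$. Write $|X|_2=(\sum_jX_j^2)^{1/2}$ for a vector $X$ indexed by the units. By symmetry and monotonicity of the modulus, each of $\omega_\tau(\Delta,\Gamma)$, $\omega_\tau(1/n,\Gamma)$, $\omega_\tau(1/n,\Delta)$ and $\omega_\tau(1/n,1/n)$ is at most $\zeta_n/n$.

\medskip\noindent\emph{(1) Three inequalities.}
For any function $z$ with values in $[0,1]$,
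\begin{equation}\label{I1}
\E|(1+T/\tau)z|_2\lesssim n\omega_\tau\{1/n,\E(\tau z^2)\}.
\end{equation}
To see this, apply Lemma \ref{lem:split}(i) with $\pi=\tau$ and $a=1/n$. Bound the coordinates in $L^c$ by their sum, and those in $L$ through their second moments.

Next, let $z$ equal $z_k$ on $A_k$, and suppose that
\[
\E(|W_k|\mid\cN)\lesssim N_kz_k,\qquad\E(W_k^2\mid\cN)\lesssim N_kz_k^2/t_k\quad(t_k>0).
\]
The same argument with $\pi=\bar\tau$, together with (\ref{avg}), gives
\begin{equation}\label{I2}
\E\Big(\sum W_k^2\Big)^{1/2}\lesssim n\omega_\tau\{1/n,\E(\tau z^2)\}.
\end{equation}
If the $W_k$ are independent and centred given $\cN$, it gives this bound for $\E|\sum W_k|$ as well.

Lastly, the test function in Lemma \ref{lem:split}(iii) for $\pi=\bar\tau$ is constant on strata. Hence $\min\{nP(\bar\tau\le h),1/h\}\le n\omega_\tau(1/n,1/n)\le\zeta_n$ for every $h>0$. Taking $h=1/(2\zeta_n)$ forces $nP(\bar\tau\le h)\le\zeta_n$. By (\ref{geom}),
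\begin{equation}\label{I3}
\E\sum_{\rm good}\min(N_k,1/t_k)\lesssim nP(\bar\tau\le h)+1/h\lesssim\zeta_n.
\end{equation}
We shall also use the binomial bound $\E(R_k^{-1}\one_{R_k\ge1}\mid\cN)\le2/(N_kt_k)$.

\medskip\noindent\emph{(2) The bound $\E|B|\lesssim\zeta_n$.}
The right-hand side of (\ref{bad}) has expectation $n\E\beta_1\lesssim\zeta_n$. In (\ref{good}), the variables $W_k(f)$ satisfy the conditions of (\ref{I2}) with $z=v$, because $|f|\le2|\eta|$. The terms $U_k'|\bar f_k|$ are covered by (\ref{I3}).

Since $\E(\bar f_k^2\mid\cN)\le4v_k^2$, we have $\E(U_k|\bar f_k|\mid\cN)\le2\sqrt{N_k}\,v_k$. Take $L$ from Lemma \ref{lem:split}(i) with $\pi=\bar\tau$, $z=v$ and $a=1/n$. As $\sum_{\rm good}t_k\lesssim1$,
\[
\sum_{\rm good}\sqrt{N_k}\,v_k\lesssim\sum_{A_k\subset L^c}N_kv_k+\Big(\sum_{A_k\subset L}\frac{N_kv_k^2}{t_k}\Big)^{1/2},
\]
and the right-hand side has expectation $\lesssim\zeta_n$. Finally, $n|\E\beta_2|\lesssim\zeta_n$ and $|\beta_2|\le2v+|\eta|$. Symmetrization and (\ref{I1}) give $\E|\sum_j\{\beta_2(\bx_j)-\E\beta_2\}|\le2\E|\beta_2|_2\lesssim\zeta_n$.

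\medskip\noindent\emph{(3) The bound $\E|T(w-1/\tau)|_2\lesssim\zeta_n$.}
On bad strata, bound $T/\tau$ by (\ref{I1}) with $z=\one_{\rm bad}$. Bound $Tw$ by (\ref{I2}) with the same $z$ and $W_k^2=\sum_{j\in A_k}T_jw_j^2\le4N_k^2R_k^{-1}\one_{R_k\ge1}$.

For a treated unit in a good stratum, (\ref{over}) gives
\[
\Big|w_j-\frac1{\tau_j}\Big|\le\frac{2|q_k-\rho_k|}{\gamma_k}+\frac{6u(\bx_j)}{\tau_j}+\frac2{t_k}\one_{\tau_j>4\htau_j}.
\]
The second term is covered by (\ref{I1}) with $z=u$. For the third, let $C_k$ count the treated units in $A_k$ with $\tau_j>4\htau_j$. By (\ref{over}), $\E(C_k\mid\cN)\le4N_kt_ku_k'^2$. Since $\sqrt{C_k}\le C_k$, inequality (\ref{I2}) applies to $W_k=2\sqrt{C_k}/t_k$ with $z=u'$.

The first term has Euclidean norm $2\sqrt{R_k}\,|q_k-\rho_k|/\gamma_k$ over $A_k$. Because $\rho_k<2$,
\[
|q_k-\rho_k|\le\min(2,|G_k-\rho_kR_k|/R_k).
\]
Given $\cN$, $G_k-\rho_kR_k$ has mean zero and variance $\lesssim N_kt_k$, and the event $R_k<N_kt_k/2$ has probability at most $e^{-N_kt_k/8}$. Splitting on this event gives $\E\{R_k(q_k-\rho_k)^2\mid\cN\}\lesssim1$. Also $\E(\sqrt{R_k}\,|q_k-\rho_k|\mid\cN)\le2N_kt_k$. The conditional mean of the norm is therefore $\lesssim\min(N_k,1/t_k)$, and (\ref{I3}) applies.

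\medskip\noindent\emph{(4) Linearization.}
Let
\[
\varphi_j=m_{1j}-m_{0j}-\theta+\frac{T_j(Y_j-m_{1j})}{\tau_j}-\frac{(1-T_j)(Y_j-m_{0j})}{1-\tau_j}.
\]
The treatment part of $\psi_j-\theta-\varphi_j$ is $T_j(w_j-1/\tau_j)\varepsilon_j+(T_jw_j-1)\eta_j$. Given all covariates and treatments, the $\varepsilon_j$ are independent, centred and bounded by one. Moreover,
\[
|(Tw-1)\eta|_2\le|T(w-1/\tau)|_2+|(1+T/\tau)\eta|_2.
\]
Steps (2) and (3) and inequality (\ref{I1}), applied to both groups, now give
\begin{equation}\label{lin}
\Big|\sum(\psi_j-\theta-\varphi_j)\Big|+|\psi-\theta-\varphi|_2=O_p(\zeta_n)=o_p(s_n).
\end{equation}
For a fixed distribution with $\E(1/\kappa)<\infty$, we have $s_n\asymp\sqrt n$, and $\varphi$ is the efficient influence function (Hahn, 1998). This proves the last assertion of the theorem.

\medskip\noindent\emph{(5) The limit laws.}
Let $h=1/(2\zeta_n)$. Lemma \ref{lem:split}(iii) gives $nP(\kappa\le h)\le\zeta_n$. Obtain $\varphi_j'$ from $\varphi_j$ by deleting the two fractions when $\kappa_j\le h$. The $\varphi_j'$ are independent and centred, and
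\[
\E\sum|\varphi_j-\varphi_j'|\le2\zeta_n,\qquad|\varphi_j'|\le2+2\zeta_n=o(s_n).
\]
By the Cauchy--Schwarz inequality, $s_n\le nP(\kappa\le h)+\{n\E(\kappa^{-1}\one_{\kappa>h})\}^{1/2}$. Define $\sigma_n^2=\E(\varphi_1'^2)/n$. For large $n$,
\[
n^2\sigma_n^2\ge c_1n\E(\kappa^{-1}\one_{\kappa>h})\ge c_1(s_n-\zeta_n)^2.
\]
Put $Z_j=(\psi_j-\theta)/(n\sigma_n)$. Lindeberg's theorem and Chebyshev's inequality for the $\varphi_j'$, combined with (\ref{lin}), give
\begin{equation}\label{three}
\sum Z_j\stackrel{d}{\to}N(0,1),\qquad\sum Z_j^2\stackrel{p}{\to}1,\qquad\max_j|Z_j|\stackrel{p}{\to}0.
\end{equation}
The first limit is the asserted normality. We have shown that $\sigma_n\gtrsim\omega(1/n)$. The reverse bound follows from this limit and Theorem \ref{thm:main} with $\nu=2$.

If all $Z_j$ have the same sign, then $\sum Z_j^2\le\max_j|Z_j|\,|\sum Z_j|$. By (\ref{three}), both signs therefore occur with probability tending to one, and then $r(\theta)$ is finite. Theorem 2.1 of Hjort et al.\ (2009) states that this property and the three limits in (\ref{three}) imply $-2r(\theta)\stackrel{d}{\to}\chi_1^2$. It does not require independence of the $Z_j$. \qed

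\subsection{Proof of Theorem \ref{thm:lower}}

Let $P_0\in\mathcal P(a,b)$ have $\tau=\htau$ and $m_i=\hm_i$. At $\bx$, call the treatment group \emph{rare} if $\htau(\bx)\le1/2$, and the control group rare otherwise. Under $P_0$ the rare group has probability $\hat\kappa$. A \emph{shift by $s(\bx)$} adds $s$ to $m_1$ where treatment is rare and subtracts $s$ from $m_0$ elsewhere. It changes $\theta$ by $\E s$.

\medskip\noindent\emph{(1) The sampling term.}
Let $a'=\min(\nu/n,b)$. Choose $0\le u\le1$ with $\E(\hat\kappa u^2)\le a'$ and $\E u\ge\hat\omega(a')/2$. A shift by $u/8$ gives a law $P_1\in\mathcal P(a,b)$. The Kullback--Leibler divergence of the observed sample under $P_1$ from that under $P_0$ is at most $n\E(\hat\kappa u^2)/12\le\nu/12$. By the Bretagnolle--Huber inequality, any test between the two laws errs under one of them with probability at least $e^{-\nu/12}/4\ge e^{-\nu}$. Under one of them, any estimator thus has error at least $\hat\omega(a')/32$ with probability at least $e^{-\nu}$.

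\medskip\noindent\emph{(2) The bilinear term.}
We use random signs on a fine partition, following Robins and Ritov (1997) and Jin and Syrgkanis (2024), with amplitudes chosen from (\ref{modulus}). Assume $\hat\omega(a,b)>0$, and choose admissible $u$ and $v$ with $\E(uv)\ge\hat\omega(a,b)/2$. Partition the covariate space into $M$ cells of probability $1/M$. Let $\xi(\bx)$ be constant on cells, with independent uniform values in $\{-1,1\}$. Under $P_\xi$, the rare group has probability $\hat\kappa(1+\xi u/2)$ and the means are shifted by
\[
s_\xi=\frac{\xi v}{16(1+\xi u/2)}.
\]
Then $|s_\xi|\le1/8$, $\hat\kappa/2\le\kappa\le2\hat\kappa$, $\Delta\le\E(\hat\kappa u^2)/2$ and $\Gamma\le\E(\hat\kappa v^2)$. Hence $P_\xi\in\mathcal P(a,b)$.

The four probabilities of $(T,Y)$ given $\bx$ are affine in $\xi(\bx)$, and their averages over $\xi$ are those of $P_0$. The mixture of the sample distributions under $P_\xi$ therefore agrees with the sample distribution under $P_0$ on the event that the $\bx_j$ lie in distinct cells. Their total variation distance is at most $n^2/M$.

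On the other hand, $\theta(P_\xi)-\theta(P_0)=\int s_\xi\,dF$. Over $\xi$, this has mean $-\E\{uv/(32-8u^2)\}\le-\hat\omega(a,b)/64$ and variance at most $1/M$. With probability tending to one as $M\to\infty$,
\begin{equation}\label{sep}
\theta(P_\xi)\le\theta(P_0)-\hat\omega(a,b)/100.
\end{equation}
An estimator whose error is below $\hat\omega(a,b)/200$ with probability at least $2/3$ throughout $\mathcal P(a,b)$ would distinguish the mixture from $P_0$. This is impossible for large $M$. Since $1/3>e^{-\nu}$, steps (1) and (2) prove the lower bound in probability, and hence in $\nu$-norm.

\medskip\noindent\emph{(3) The upper bound.}
For $b\ge\nu/n$, apply Theorem \ref{thm:main}. Otherwise, the error of $\int(\hm_1-\hm_0)\,dF$ is at most $\E|m_1-\hm_1|+\E|m_0-\hm_0|\le2\omega(b)\le4\hat\omega(b)$.

\medskip\noindent\emph{(4) Part (b).}
For sufficiency, apply Theorem \ref{thm:wilks} along every sequence of laws in $\mathcal P(a_n,b_n)$. For necessity, suppose that $\hat\omega(a_n,b_n)\ge c\,\hat\omega(1/n)$ along a subsequence and that $\check\theta$ is uniformly asymptotically normal as stated. Then $P_\xi\{\check\theta\le\theta(P_\xi)\}\to1/2$ uniformly in $\xi$. Let $M$ grow fast enough with $n$. The total variation bound and (\ref{sep}) give
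\[
P_0\big\{\check\theta\le\theta(P_0)-c\,\hat\omega(1/n)/100\big\}\ge1/2-o(1).
\]
This contradicts a centred normal limit under $P_0$ with scale $O\{\hat\omega(1/n)\}$. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

(a) Let $p_j$ be the normalized H\'ajek weights, with $p_j=0$ for control units. Given the covariates and treatments, the variance of the estimator is $\sum p_j^2/4$ when $\bs_1$ is nonempty. The event $\{T_1=1,\ \tau_1\le1/n\}$ has probability $\asymp n^{-1-\alpha}$. Independently of it, $\sum_{j\ge2}T_j/\tau_j\le2n$ with probability at least $1/2$, by Markov's inequality. On both events $p_1\ge1/3$. The mean squared error is thus at least $n\E(p_1^2)/4\gtrsim n^{-\alpha}$.

(b) Take $Y_1=1$, so that the bias is $\E\{\tau/(\htau\vee c_n)-1\}/2$. Put $h_0=n^{-1/(1+\alpha)}$, $K=h_0^{-1/3}$ and $h=Kh_0$. If $c_n\ge h$, take $\tau=\htau$. The absolute bias is $\gtrsim h^\alpha=K^\alpha h_0^\alpha$, whereas $\omega(1/n+\Delta)\asymp h_0^\alpha$ by Lemma \ref{lem:poly}.

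If $c_n<h$, take $\tau=K\htau$ on $\{h<x\le2h\}$ and $\tau=\htau$ elsewhere. For large $n$ we have $\htau\le\tau\le1/2$. The bias is at least
\[
\{(K-1)P(h<x\le2h)-P(x\le h)\}/2\gtrsim Kh^\alpha.
\]
Also $1/n+\Delta\le1/n+2\E|\tau-\htau|\lesssim Kh^{1+\alpha}$. Since $\kappa\ge\htau$, Lemma \ref{lem:poly} gives $\omega(1/n+\Delta)\lesssim K^{\alpha/(1+\alpha)}h^\alpha$. In both cases the ratio grows at least as a positive power of $K$, and hence of $n$. \qed

\section*{\normalsize REFERENCES}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Baraud, Y. and L. Birg\'e (2018). Rho-estimators revisited: General theory and applications. \emph{Annals of Statistics 46}, 3767--3804.
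\item Blum, A. and A. Kalai (1999). Universal portfolios with and without transaction costs. \emph{Machine Learning 35}, 193--205.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal 21}, C1--C68.
\item Compton, S., G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.
\item Crump, R. K., V. J. Hotz, G. W. Imbens, and O. A. Mitnik (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika 96}, 187--199.
\item Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics 19}, 633--667.
\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
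\item Grend\'ar, M. and V. \v{S}pitalsk\'y (2017). Multinomial and empirical likelihood under convex constraints. \emph{Electronic Journal of Statistics 11}, 2547--2612.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica 66}, 315--331.
\item Han, P. (2014). Multiply robust estimation in regression analysis with missing data. \emph{Journal of the American Statistical Association 109}, 1159--1173.
\item Han, P. and L. Wang (2013). Estimation with missing data: Beyond double robustness. \emph{Biometrika 100}, 417--430.
\item Hjort, N. L., I. W. McKeague, and I. Van Keilegom (2009). Extending the scope of empirical likelihood. \emph{Annals of Statistics 37}, 1079--1111.
\item Huang, J., C. Wu, and L. Zeng (2024). Sample empirical likelihood methods for causal inference. arXiv:2403.16283.
\item Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
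\item Karampatziakis, N., J. Langford, and P. Mineiro (2020). Empirical likelihood for contextual bandits. \emph{Advances in Neural Information Processing Systems 33}.
\item Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica 78}, 2021--2042.
\item Liu, Y. and Y. Fan (2023). Biased-sample empirical likelihood weighting for missing data problems: An alternative to inverse probability weighting. \emph{Journal of the Royal Statistical Society, Series B 85}, 67--83.
\item Ma, C., B. Zhu, J. Jiao, and M. J. Wainwright (2022). Minimax off-policy evaluation for multi-armed bandits. \emph{IEEE Transactions on Information Theory 68}, 5314--5339.
\item Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association 115}, 1851--1860.
\item Ming, J., A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.
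\item Mou, W., P. Ding, M. J. Wainwright, and P. L. Bartlett (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\item Qin, J. and B. Zhang (2007). Empirical-likelihood-based inference in missing response problems and its application in observational studies. \emph{Journal of the Royal Statistical Society, Series B 69}, 101--122.
\item Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine 16}, 285--319.
\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association 89}, 846--866.
\item Rosenbaum, P. R. and D. B. Rubin (1984). Reducing bias in observational studies using subclassification on the propensity score. \emph{Journal of the American Statistical Association 79}, 516--524.
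\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Annals of Statistics 35}, 634--672.
\item van der Laan, L., Z. Lin, M. Carone, and A. Luedtke (2025). Stabilized inverse probability weighting via isotonic calibration. \emph{Proceedings of the Conference on Causal Learning and Reasoning}.
\end{list}
}

\end{document}
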